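# Solving Budgeted Markov Decision Processes using a Single List of Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the structure theorem of Boutilier and Lu for budgeted Markov decision processes. It says that the optimal finite-horizon value is a piecewise-linear, concave, non-decreasing function of the expected budget. It also says that each Bellman backup can be computed by a greedy merge of segments followed by a convex hull.

Our contribution is a short, self-contained proof of the whole theorem. We fix one finite list of prices for spend, shared by all states, actions and stages, and run ordinary backward induction between consecutive prices. Joining the resulting points gives the value function, and subtracting consecutive backups gives the greedy merge. The proof needs no exchange argument, duality theorem or theory of polytopes. The same reasoning shows that greedy allocation of a global budget across many processes is optimal.

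## 1 Introduction

Actions in a Markov decision process (MDP) often draw on a limited resource. A *constrained MDP* [1] fixes the amount available, but a planner who has yet to choose that amount needs to know what each choice is worth. Boutilier and Lu [4] introduced *budgeted MDPs (BMDPs)* for this purpose, and Carrara *et al.* [5] carried the model over to reinforcement learning.

The main result of [4], its Theorems 3 and 4, has three parts. The finite-horizon value function (VF) is piecewise linear, concave and monotone in the budget. The Q-function of an action is obtained by sorting the segments of its successors' VFs by slope. The VF is then the upper convex hull of the Q-functions.

We derive all three parts from one construction. Suppose that spend is unrestricted but is charged at a price $\lambda$. As $\lambda$ falls from $\infty$ to $0$, the best (spend, value) pair changes only finitely often. Each change happens at a tie, so *the slope of the jump equals the current price*. The jumps therefore occur in decreasing order of slope. Within one state, this is concavity. Across the successors of an action, it is the greedy rule.

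Sec. 2 reviews earlier proofs and Sec. 3 sets out the model. Sec. 4 presents the construction and the theorem, and Sec. 5 applies them to a shared budget. The argument for the theorem consists of Sec. 4.2 and the first two proofs in the appendix, and it invokes no outside result.

## 2 Background and Related Work

We first describe the known routes to the theorem, and then the ideas that we borrow.

### 2.1 Constrained and Multi-objective MDPs

Boutilier and Lu [4] use induction on the shape of the VF. They justify the merge by shifting budget between successors and comparing gains with losses, with cases according to where the budgets fall among the segments.

A second route describes everything that policies can achieve. State-action frequencies form a polytope [1, 8]; see Mifrani and Noll [15] for a recent finite-horizon account and Luo and Pappas [13] for average costs. Alternatively, Kuhn's theorem [11] shows that each achievable pair is a mixture of deterministic ones (see [14] for more general payoffs). Quoting either fact, together with the description of the boundary of a polygon, gives the shape of the VF at once. Neither fact describes the backup.

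A third route backs up sets of achievable pairs, as in the convex hull value iteration of Barrett and Narayanan [2] (see also [10]). It is the shortest route to the whole theorem that we know of, and it needs three geometric facts:

- The upper boundary of the convex hull of a finite planar set is a concave chain with vertices in the set.
- Convex hulls of finite sets are closed under Minkowski sums and under taking hulls of unions.
- The edges of a Minkowski sum of convex polygons are the edges of the summands, sorted by direction [6, Ch. 13].

We replace these three facts by one short lemma and a subtraction.

### 2.2 Pricing a Resource

Our ingredients are classical. Everett [9] observed that a solution optimal at some price is also optimal for the budget it uses. Shoham and Gersho [17] sweep such a price through its ties to solve static allocation problems. Beutler and Ross [3] use a multiplier, and a mixture of two deterministic policies, to solve constrained MDPs. The usual proof of the third fact above rests on the additivity of extreme points in a fixed direction, which also underlies Eq. 3 below.

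The closest work is that of Barrett and Narayanan [2], who show that their backup reduces to ordinary value iteration at each fixed weight, and of Lizotte *et al.* [12], who propagate VFs that are piecewise linear in the weight. What we add is the arrangement of the argument. The prices are fixed once, *before* the induction, so the corners of all VFs and Q-functions share a common index. The induction is then the textbook one for unconstrained MDPs [16], and it never mentions budgets, segments or concavity.

## 3 MDPs with Budgets

A BMDP has finite sets $S$ of states and $A$ of actions, transition probabilities $p^a_{ij}$, rewards $r^a_i$ and costs $c^a_i\ge 0$. Each state has an action of cost zero. We write $S^a_i=\{j: p^a_{ij}>0\}$ and $d=\max_{i,a}|S^a_i|$. Rewards are discounted by $\gamma\in(0,1]$ and costs by $\delta\in(0,1]$. This covers both conventions used in [4], namely $\delta=\gamma$ and $\delta=1$.

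When no stages remain, a policy at state $i$ picks a final (cost, reward) pair from a finite *menu* $F_i\subset\mathbb R_+\times\mathbb R$, which contains a pair of cost zero. The standard model has $F_i=\{(0,u_i)\}$, where $u_i$ is the terminal utility. General menus will let us back up functions other than the exact VF (Sec. 4.4). They also cover the degenerate case $\gamma=0$, where each Q-function is constant and the VF is that of the menu $\{(c_i^a,r_i^a):a\in A\}$.

Policies may use the entire history and private randomness. The *outcome* of a policy is the pair $(b,v)$ consisting of its expected discounted cost, or *spend*, and its expected discounted reward, or *value*.

## 4 Solving Budgeted MDPs by Pricing

We define VFs in terms of outcomes, obtain our prices from the deterministic policies, and then show that these prices also settle the stochastic case.

### 4.1 Outcomes and Value Functions

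Let $X^t(i)$ be the set of outcomes from state $i$ with $t$ stages to go, and let $X^t(i,a)$ be the set of outcomes of those policies that begin with $a$. Both sets are convex, since one can toss a coin between two policies. Put $D(b,v)=(\delta b,\gamma v)$. Conditioning on the next state gives

$$X^t(i,a)=\Big\{(c^a_i,r^a_i)+\sum_j p^a_{ij}\,Dx_j \;:\; x_j\in X^{t-1}(j)\Big\}.\tag{1}$$

Conditioning on the first choice shows that each point of $X^t(i)$ is a mixture of points of the sets $X^t(i,a)$, or of $F_i$ when $t=0$.

The *frontier* of a set $X\subset\mathbb R^2$ is the function

$$b\mapsto\sup\{v':(b',v')\in X,\ b'\le b\},$$

defined wherever some point qualifies. The optimal VF $V^t(i,\cdot)$ is the frontier of $X^t(i)$, and $Q^t(i,a,\cdot)$ is the frontier of $X^t(i,a)$. Optimizing each $x_j$ in Eq. 1 separately gives the form used in [4]:

$$Q^t(i,a,b)=\sup\Big\{r^a_i+\gamma\sum_j p^a_{ij}V^{t-1}(j,b_j)\;:\;b_j\ge0,\ \ c^a_i+\delta\sum_j p^a_{ij}b_j\le b\Big\}.$$

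We call a function *PWLC* if its graph is a path of finitely many *segments*, with strictly decreasing positive slopes, followed by a horizontal ray. Such a function is piecewise linear, concave and non-decreasing. We identify each segment with its displacement $(\Delta b,\Delta v)$. The *corners* are the starting point and the ends of the segments. Their spends are the *useful budget levels*.

**Removing the discounts.** Fix a horizon $T$, and apply $D^{T-t}$ to each (cost, reward) pair received with $t$ stages to go. This gives an undiscounted model with stage-dependent data and the same outcomes at stage $T$. Its VFs at stage $T-1$ are the original ones with their graphs mapped by $D$, which accounts for the discounts in Thm. 2(b) below. *In the construction and proofs we therefore fix $T$ and take $D$ to be the identity.* The dependence of the data on the stage plays no role, and we omit it from the notation.

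### 4.2 Deterministic Policies

There are finitely many histories of length at most $T$. Hence the deterministic policies, over all starting states and all $t\le T$, have a finite set $Z$ of outcomes. In particular, the optimal deterministic VF is a step function with finitely many steps, which is [4, Prop. 1].

The *profit* of an outcome at price $\lambda\ge 0$ is

$$\phi_\lambda(b,v)=v-\lambda b.$$

Two distinct points have equal profit at no more than one price. Let $\lambda_1>\dots>\lambda_m$ be the positive prices at which two distinct points of $Z$ tie. They cut $[0,\infty)$ into *bands*

$$I_0=[\lambda_1,\infty),\quad I_1=[\lambda_2,\lambda_1],\quad\dots,\quad I_m=[0,\lambda_m],$$

with $I_0=[0,\infty)$ if $m=0$. There are no ties in the interior of $I_k$, so profit ranks $Z$ in one fixed order there. Write $\operatorname{best}_k Y$ for the top point of a nonempty set $Y\subseteq Z$ in this order. By continuity, it maximizes profit over $Y$ at every price in $I_k$, endpoints included.

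We now run backward induction once for each band:

$$z^0_k(i)=\operatorname{best}_k F_i,\tag{2}$$

$$z^t_k(i,a)=(c^a_i,r^a_i)+\sum_j p^a_{ij}\,z^{t-1}_k(j),\tag{3}$$

$$z^t_k(i)=\operatorname{best}_k\{z^t_k(i,a):a\in A\}.\tag{4}$$

Each of these points is the outcome of the deterministic Markov policy that makes the indicated choices. It therefore lies in $Z$, and the recursion is well defined. The list of prices may be very long, but it is only a device of proof and is never computed.

### 4.3 Stochastic Policies

Randomization fills in the line segments between the points just constructed. The following lemma shows that it can do no better.

**Lemma 1.** *Let $X\subset\mathbb R^2$ be convex. Suppose that, for $k=0,\dots,m$, the point $z_k\in X$ maximizes profit over $X$ at every price in $I_k$. Then for $k\ge1$ the difference $z_k-z_{k-1}$ is a non-negative multiple of $(1,\lambda_k)$. The graph of the frontier of $X$ is the path $z_0,z_1,\dots,z_m$ followed by a horizontal ray.*

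**Q-functions.** An example shows how the greedy rule emerges. Take an action with no cost or reward that leads to $j$ or $j'$ with equal probability. Suppose that both successors' VFs start at the origin, that $j$ has segments $(1,3)$ and $(2,2)$, and that $j'$ has the single segment $(2,4)$. The most profitable points are as follows.

| Price | $\lambda>3$ | $3>\lambda>2$ | $2>\lambda>1$ | $1>\lambda$ |
|---|---|---|---|---|
| State $j$ | $(0,0)$ | $(1,3)$ | $(1,3)$ | $(3,5)$ |
| State $j'$ | $(0,0)$ | $(0,0)$ | $(2,4)$ | $(2,4)$ |
| Average (Eq. 3) | $(0,0)$ | $(0.5,1.5)$ | $(1.5,3.5)$ | $(2.5,4.5)$ |

The last row traverses the three segments, each halved, in the order of their slopes $3,2,1$. Averaging the columns has sorted the segments.

**Definition 1.** Take a starting point and a finite list of vectors with positive coordinates. Their *merge* is the PWLC function whose graph leaves the starting point, follows the vectors in non-increasing order of slope, and then continues horizontally.

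The order among vectors of equal slope does not matter. When we merge the segments of several PWLC functions, each function's segments appear in their original order. Stopping at spend $b$ thus assigns to each function an initial piece of its own graph. This is the *greedy allocation* of $b$, and its value is the height of the merge at $b$.

**Value functions.** By Eq. 4, each corner of a VF is a corner of some Q-function, which explains the hull step. We can now state the full result.

**Theorem 2 (Boutilier and Lu).** *For every finite $t$ and every state $i$:*

*(a) $V^t(i,\cdot)$ is PWLC on $[0,\infty)$. Each of its values is attained by a coin toss between two deterministic Markov policies.*

*(b) For $t\ge1$ and $a\in A$, $Q^t(i,a,\cdot)$ is the merge with starting point $\big(c^a_i,\ r^a_i+\gamma\sum_j p^a_{ij}V^{t-1}(j,0)\big)$ and one vector $p^a_{ij}(\delta\Delta b,\gamma\Delta v)$ for each segment $(\Delta b,\Delta v)$ of each $V^{t-1}(j,\cdot)$, $j\in S^a_i$.*

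*(c) Let $C$ be the set of corners of the functions $Q^t(i,a,\cdot)$, $a\in A$, or $C=F_i$ if $t=0$. Then $V^t(i,\cdot)$ has all its corners in $C$, and it is the least concave non-decreasing function lying on or above $C$.*

Part (a) contains [4, Thm. 4]. Part (b) is [4, Thm. 3], where the sums in that paper's Defn. 1 are read as increments from the starting point. Part (c) is its convex hull step. The proofs of Lemma 1 and Thm. 2 are in the appendix.

Counting corners in (b) and (c) bounds the size of the representation.

**Corollary 3.** *In the standard model, $V^t(i,\cdot)$ has at most $(|A|d)^t$ useful budget levels.*

This implies the bound $O((|A|^d)^t)$ of [4, Prop. 5]. Indeed, $|A|d\le|A|^d$ when $|A|\ge2$, and there is only one level when $|A|=1$.

### 4.4 Approximate Value Functions and Infinite Horizons

Thm. 3 of [4] allows the future value at each state $j$ to be any PWLC function $f_j$ on $[0,\infty)$, such as a VF that has been pruned or capped at a maximum budget. To obtain this version, let $F_j$ be the set of corners of $f_j$. Mixtures of corners lie on or below the graph by concavity, and mixtures of adjacent corners cover its segments. As $f_j$ is non-decreasing, it follows that $V^0(j,\cdot)=f_j$. The claim is now the case $t=1$ of Thm. 2.

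For an infinite horizon with $\gamma<1$, [4, Thm. 6] asserts only concavity and monotonicity, and we keep the mixing argument given there. The outcomes with finite spend form a convex set, and the frontier of a convex set is concave and non-decreasing.

## 5 Budget Allocation across MDPs

Now let $M$ users start in states $s[1],\dots,s[M]$ and move independently. Costs and rewards add across users, and the total expected spend is limited to $B$. A *joint policy* may base each user's action on the histories of all users.

Once spend has a price, the users no longer interact. Lemma 1 therefore applies to the sums of their most profitable points.

**Corollary 4.** *The optimal $T$-stage value over all joint policies, as a function of $B$, is the merge of the segments of the functions $V^T(s[\ell],\cdot)$, $\ell\le M$, started at $\big(0,\sum_\ell V^T(s[\ell],0)\big)$. In particular, the greedy allocation maximizes $\sum_\ell V^T(s[\ell],b[\ell])$ subject to $b[\ell]\ge0$ and $\sum_\ell b[\ell]\le B$.*

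Boutilier and Lu obtain the second statement from the knapsack analysis of Sinha and Zoltners [18]. The first adds that reallocating budget during execution cannot help when the constraint is imposed only in expectation. Decompositions of this kind are known; see Yost and Washburn [19] and the survey [7]. The corollary does not apply to a budget that must hold on every trajectory.

## 6 Concluding Remarks

We have obtained the shape of budgeted VFs, the greedy backup and the allocation of a shared budget from backward induction over one list of prices. The value at each price is found without reference to any budget, and the budget enters only when Lemma 1 joins the resulting points. The argument relies on the prices being linearly ordered. With several resources, the bands become cells in a space of price vectors and no longer determine a single greedy order.

## A Appendix: Proofs of Main Results

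Throughout, the discounts have been removed as in Sec. 4.1, and the prices and points are those of Sec. 4.2.

**Lemma 1** (the frontier joins the most profitable points).

*Proof.* The points $z_{k-1}$ and $z_k$ tie at price $\lambda_k$, so $z_k-z_{k-1}=w(1,\lambda_k)$ for some real $w$. At a price $\lambda<\lambda_k$ in $I_k$, this difference has profit $w(\lambda_k-\lambda)\ge0$, so $w\ge 0$.

Any point $(b,v)$ between $z_{k-1}$ and $z_k$ lies in $X$ and also maximizes profit at $\lambda_k$. It lies on the frontier, because every $(b',v')\in X$ with $b'\le b$ satisfies

$$v'\le v+\lambda_k(b'-b)\le v.$$

Finally, $z_0$ has the least spend in $X$ (let $\lambda\to\infty$), and $z_m$ has the greatest value (take $\lambda=0$). So the frontier starts at $z_0$ and is constant after $z_m$. $\square$

**Theorem 2** (shape, merge and hull).

*Proof.* Fix $k$ and $\lambda\in I_k$. We show by induction on $t$ that $z^t_k(i,a)$ and $z^t_k(i)$ maximize $\phi_\lambda$ over $X^t(i,a)$ and $X^t(i)$, respectively. A mixture is never more profitable than its best component, which settles $t=0$. For $t\ge1$, by Eq. 1, a point of $X^t(i,a)$ has profit

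$$
\begin{aligned}
\phi_\lambda(c^a_i,r^a_i)+\sum_j p^a_{ij}\,\phi_\lambda(x_j)
&\le\phi_\lambda(c^a_i,r^a_i)+\sum_j p^a_{ij}\,\phi_\lambda\big(z^{t-1}_k(j)\big)\\
&=\phi_\lambda\big(z^t_k(i,a)\big)\ \le\ \phi_\lambda\big(z^t_k(i)\big).
\end{aligned}
$$

The points of $X^t(i)$ are mixtures of such points, so they obey the last bound as well. This completes the induction.

Lemma 1 now applies to every $X^t(i)$ and $X^t(i,a)$. Thus each VF and Q-function is PWLC, its corners are its points $z_k$, and its segments are its nonzero differences $z_k-z_{k-1}$, of slope $\lambda_k$.

*(a)* The domain is $[0,\infty)$ because the least possible spend is zero. Each value is attained by $z^t_m(i)$ or by a mixture of two consecutive points $z^t_{k-1}(i)$ and $z^t_k(i)$. These points are outcomes of deterministic Markov policies.

*(b)* Since $z^{t-1}_0(j)=(0,V^{t-1}(j,0))$, Eq. 3 with $k=0$ gives the stated starting point. Subtracting consecutive instances of Eq. 3 gives

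$$z^t_k(i,a)-z^t_{k-1}(i,a)=\sum_j p^a_{ij}\,\big(z^{t-1}_k(j)-z^{t-1}_{k-1}(j)\big).$$

The $j$th difference on the right is the segment of $V^{t-1}(j,\cdot)$ with slope $\lambda_k$, or zero if there is no such segment. So the graph of $Q^t(i,a,\cdot)$ traverses all the scaled segments of slope $\lambda_1$, then all those of slope $\lambda_2$, and so on. This is the merge.

*(c)* The corners of $V^t(i,\cdot)$ lie in $C$ by Eqs. 2 and 4. The function lies on or above $C$ because $C\subseteq X^t(i)$. Any concave non-decreasing function on or above $C$ is also on or above the chords between these corners and the horizontal ray from the last one. It is therefore at least $V^t(i,\cdot)$. $\square$

**Corollary 3** (number of useful budget levels).

*Proof.* Let $n_t$ be the largest number of corners of any $V^t(i,\cdot)$, so that $n_0=1$. By Thm. 2(b), a Q-function has at most $1+d(n_{t-1}-1)\le d\,n_{t-1}$ corners. By Thm. 2(c), $n_t\le|A|\,d\,n_{t-1}$. $\square$

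**Corollary 4** (greedy allocation across users).

*Proof.* For a joint state $\mathbf s$, put $y^t_k(\mathbf s)=\sum_\ell z^t_k(s[\ell])$. This is a joint outcome, obtained by running each user's policy separately. We show by induction on $t$ that it maximizes profit over all joint outcomes at each $\lambda\in I_k$. The case $t=0$ follows from Eq. 2. For $t\ge 1$, the induction hypothesis and linearity of expectation bound the profit of any joint policy with first action $\mathbf a$ by

$$\sum_\ell\phi_\lambda\big(z^t_k(s[\ell],a[\ell])\big)\le\phi_\lambda\big(y^t_k(\mathbf s)\big).$$

Mixing over first actions preserves this bound.

The joint outcomes form a convex set, so Lemma 1 applies. The difference $y^T_k(\mathbf s)-y^T_{k-1}(\mathbf s)$ is the sum of the users' segments of slope $\lambda_k$. Hence the joint frontier is the stated merge, and the greedy allocation attains it. Any other feasible allocation can be carried out by a joint policy of spend at most $B$, so its value is no greater. $\square$
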